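# Optimal rules to approximate fractional powers of operators when inversions are lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximations of $\mathcal L^{-\alpha}$, for fixed $0<\alpha<1$, by linear combinations of the identity and $n$ resolvents whose shifts are positive and chosen in advance. The error is the worst case over self-adjoint operators with spectrum in $[1,+\infty)$. We determine how accurate such a rule can be when some inversions are lost and the remaining weights are recomputed. For the single-exponential trapezoidal rule, the worst single loss asymptotically halves the number of correct digits. For arbitrary shifts, the optimal error after one loss is exactly the best rational approximation error of degree $\lfloor n/2\rfloor$. For a fixed number $k\ge1$ of losses it has order $n^{(k-1)/2}\exp(-\pi\sqrt{2\alpha n})$, and root-exponential convergence is possible if and only if $k=O(\sqrt n)$. We also find the optimal rate under independent random losses.

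## 1. Introduction

Let $\mathcal L$ be a self-adjoint operator on a Hilbert space, with $\sigma(\mathcal L)\subseteq[1,+\infty)$, and let $\alpha\in(0,1)$. This paper concerns the computation of $\mathcal L^{-\alpha}$, the solution operator of fractional diffusion problems. Any quadrature rule for

$$
\mathcal L^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_0^{\infty}s^{\alpha-1}(\mathcal I+s\mathcal L)^{-1}\,ds \tag{1}
$$

with nodes in $(0,\infty)$ gives an approximation of the form

$$
w_0\mathcal I+\sum_{j=1}^n w_j(\mathcal I+s_j\mathcal L)^{-1},\qquad s_j>0. \tag{2}
$$

Bonito and Pasciak [3] studied the trapezoidal rule with the single-exponential (SE) transform, for which $s_j=e^{2jh}$. They bounded its discretization error by a multiple of $e^{-2\pi d/h}$ with $d=\pi/4$. Aceto and Novati [1] raised $d$ to $\pi/2$ and obtained the rate

$$
\exp\big(-\pi\sqrt{2\alpha(1-\alpha)n}\big). \tag{3}
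$$

Double-exponential rules are analyzed in [1, 11]. The best possible error $E_n$ of (2) has order $\exp(-2\pi\sqrt{\alpha n})$, by a theorem of Stahl [12]; see [6]. Explicit tapered poles, together with a polynomial term, reach the same exponent [7, 15].

An attraction of (2) is that its inversions can run in parallel. In a parallel computation some results may fail or arrive late, and one would like to finish without them. This is the setting of coded computation [9]; a related question for contour integral eigensolvers is treated in [8]. We therefore ask whether the gain from $d=\pi/4$ to $d=\pi/2$ survives a lost inversion, and how far (3) can be improved by rules that tolerate losses.

The gain does not survive. After the worst single loss, and with optimal new weights, the SE error is at least $e^{-\pi^2/(2h)}$ up to an algebraic factor. This is the exponent given by $d=\pi/4$.

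For the second question, let $E_{n,k}$ be the smallest error that $n$ positive shifts, fixed in advance, can guarantee when any $k$ inversions are lost. The weights may depend on which ones are lost. We prove the identity

$$
E_{n,1}=E_{\lfloor n/2\rfloor}.
$$

Thus no transform and no choice of parameters protects against one loss better than computing each inversion of the best approximation twice. For more losses replication is no longer optimal: uniformly for $1\le k\le\sqrt n$,

$$
\ln E_{n,k}=-\pi\sqrt{2\alpha n}+(k-1)\ln\frac{\sqrt n}{k}+O(k). \tag{4}
$$

For $\sqrt n\ll k\ll n$ we obtain $\ln E_{n,k}\sim-4\alpha(n/k)\ln(k^2/n)$. If the inversions are lost independently with a fixed probability $p\in(0,1)$, the optimal exponent is asymptotic to $\pi\sqrt{2\alpha(1-p)n}$.

The closest earlier work concerns the factor of 2 between free and preassigned poles [13, 14]. In particular, Trefethen [13] shows by experiments that perturbing optimal poles or trapezoidal nodes roughly halves the number of correct digits. Such observations leave open whether a specially designed set of poles could keep the factor of 2 after every deletion. Our lower bounds hold for all positive shifts. To our knowledge, the only bounds previously available were the immediate ones, $E_{n-k}\le E_{n,k}\le E_{\lfloor n/(k+1)\rfloor}$.

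Section 2 collects general bounds for prescribed shifts. Section 3 treats one loss and the SE rule, Section 4 several losses, and Section 5 random losses. Section 6 contains final remarks.

## 2. General error bounds for prescribed shifts

Unless otherwise stated, the positive constants $c,C$ and the implied constants depend only on $\alpha$.

**Definition 1.** For a list $S=(s_1,\dots,s_n)$ of positive shifts, possibly with repetitions, let

$$
e(S)=\min_{w_0,\dots,w_n\in\mathbb R}\ \sup_{\lambda\ge1}\Big|\lambda^{-\alpha}-w_0-\sum_{j=1}^n\frac{w_j}{1+s_j\lambda}\Big|.
$$

With $S\setminus J$ denoting the list left after deleting the entries in $J$, set

$$
e_k(S)=\max_{|J|\le k}e(S\setminus J),\qquad E_{n,k}=\inf_{|S|=n}e_k(S),\qquad E_n=E_{n,0}.
$$

By the spectral theorem, the supremum is the worst-case error of (2) in operator norm. Adding shifts cannot increase $e_k$. For fixed weights the error is continuous in the shifts, so the infimum may be restricted to lists of distinct shifts.

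In the variable $u=1/\lambda$ the resolvent becomes $u/(u+s)$. We use the following known result.

**Theorem 1** ([12], [6, Section 2.1]). *The best uniform rational approximation of type $(m,m)$ to $u^\alpha$ on $[0,1]$ has the form*

$$
r_m(u)=c_0+\sum_{i=1}^m\frac{c_iu}{u+\sigma_i},
$$

*with $c_i>0$ and distinct $\sigma_i>0$. Its error equioscillates at $2m+2$ points and has norm*

$$
E_m\sim4^{1+\alpha}\sin(\alpha\pi)\,e^{-2\pi\sqrt{\alpha m}}.
$$

We call $v=\frac12\ln(1+1/s)>0$ the *node* of the shift $s$, and we identify a list with its nodes $v_j$. If $\lambda=1+e^{2y}$, then

$$
\frac1{1+s\lambda}=(1-e^{-2v})K(v,y),\qquad K(v,y)=\frac{e^{2v}}{e^{2v}+e^{2y}},
$$

and (1) reads

$$
\lambda^{-\alpha}=\int_0^\infty K(v,y)W(v)\,dv,\qquad W(v)=\frac{2\sin(\alpha\pi)}{\pi}(e^{2v}-1)^{-\alpha}.
$$

Define the potential of $S$ by

$$
U_S(v)=\sum_jG(v-v_j),\qquad G(t)=\ln\coth\frac{|t|}2=2\sum_{i\ge1\text{ odd}}\frac{e^{-i|t|}}{i}.
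$$

The series gives $\int_{\mathbb R}G=\pi^2/2$, $G(t)\ge2e^{-|t|}$, and $G(v+t)\le e^{-v}G(t)$ for $v,t\ge0$. The next two propositions are versions of classical estimates for Markov functions; compare [2, 4].

**Proposition 1.** *If the nodes are distinct, then $e(S)\le2\int_0^\infty e^{-U_S(v)}W(v)\,dv$.*

*Proof.* Let $b(\zeta)=\prod_j(\zeta-e^{v_j})/(\zeta+e^{v_j})$ and $\Theta=(b+1/b)/2$. The function $\Theta$ is even, and $|\Theta|\le1$ on the imaginary axis. If $v$ is not a node, then

$$
\frac{e^{2v}}{e^{2v}-\zeta^2}\Big(1-\frac{\Theta(\zeta)}{\Theta(e^v)}\Big)
$$

is a rational function of $\zeta^2$ that vanishes at infinity and has only simple poles, among the $e^{2v_j}$. At $\zeta=ie^y$ it is therefore a combination of the $K(v_j,y)$. It differs from $K(v,y)$ by at most $1/|\Theta(e^v)|\le2e^{-U_S(v)}$. Integration against $W$ gives the result. ∎

For lower bounds, fix a center $x\ge1$. The map $z=\tanh((v-x)/2)$ takes the strip $|\operatorname{Im}v|<\pi/2$ onto the unit disc, and the nodes to points $z_j\in(-1,1)$. Put

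$$
B_S(z)=\prod_j\frac{z-z_j}{1-z_jz},\qquad \Lambda_x(\Phi)=\int_0^\infty\Phi(z(v))\,z'(v)\,W(v)\,dv .
$$

For real $v$ we have $|B_S(z(v))|=e^{-U_S(v)}$.

**Proposition 2.** *If $\Phi$ is rational, has no poles in $|z|\le1$ and vanishes at every $z_j$, then*

$$
|\Lambda_x(\Phi)|\le2e(S)\max_{|z|=1}|\Phi(z)|.
$$

*Proof.* The function $F(v)=\Phi(z(v))z'(v)$ is analytic in the closed strip and decays exponentially. Set

$$
f(y)=\frac{F(y+i\pi/2)-F(y-i\pi/2)}{\pi i}.
$$

Integrating $F(w)$ and $F(w)/(1-e^{2(w-v)})$ along the boundary of the strip gives

$$
\int_{\mathbb R}f(y)\,dy=0,\qquad \int_{\mathbb R}K(v,y)f(y)\,dy=F(v).
$$

Hence the error of any approximation with shifts $S$, integrated against $f$, equals $\Lambda_x(\Phi)$. Finally, $\int|f|\le\pi^{-1}\int_{|z|=1}|\Phi|\,|dz|$. ∎

The interval $|z|\le1/3$ corresponds to $|v-x|\le\ln2$. So if $\Phi$ has constant sign on $(-1,1)$,

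$$
|\Lambda_x(\Phi)|\ge c\,e^{-2\alpha x}\int_{-1/3}^{1/3}|\Phi(z)|\,dz. \tag{5}
$$

In particular, by Jensen's inequality,

$$
\Lambda_x(B_S^2)\ge c\exp\Big(-2\alpha x-2\int_{x-1/2}^{x+1/2}U_S(v)\,dv\Big). \tag{6}
$$

## 3. The loss of one inversion

### 3.1. The minimax problem

We first show that $m$ double poles are no better than $m$ optimal simple ones. A similar effect is familiar for optimal quadrature with multiple nodes [4].

**Proposition 3.** *Let $P,Q$ be real polynomials with $\deg P\le2m$ and $\deg Q\le m$, where $Q$ has no zeros in $[0,1]$. Then $\max_{[0,1]}|u^\alpha-P/Q^2|\ge E_m$.*

*Proof.* Let $u_0<\dots<u_{2m+1}$ be the equioscillation points of Theorem 1. Let $\Delta(f)$ be the divided difference of $Q^2f$ at these points, so that

$$
\Delta(f)=\sum_i(-1)^{i+1}\omega_if(u_i),\qquad \omega_i>0.
$$

Then $\Delta(1)=\Delta(P/Q^2)=0$, and

$$
\Delta\Big(\frac u{u+s}\Big)=\frac{sQ(-s)^2}{\prod_i(u_i+s)}\ge0\qquad(s>0).
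$$

It follows that $\Delta(r_m)\ge0$ and, by (1), that $\Delta(u^\alpha)>0$.

We have $u_i^\alpha-r_m(u_i)=\pm(-1)^{i+1}E_m$, with a sign independent of $i$. When $Q$ is the denominator of $r_m$ we have $\Delta(r_m)=0$, so this sign is $+$. For general $Q$ we conclude that

$$
\Delta(u^\alpha-P/Q^2)\ge\Delta(u^\alpha-r_m)=E_m\sum_i\omega_i. \qquad ∎
$$

The main observation is that a perfect square is a convex combination of the denominators left by single losses.

**Proposition 4.** *Let $|S|=n$, and suppose that $e(S\setminus\{j\})\le\varepsilon$ for $r\ge1$ different indices $j$. Then $\varepsilon\ge E_{n-\lceil r/2\rceil}$.*

*Proof.* Discarding one index if necessary, assume $r=2i+1$. Label the corresponding shifts $s_1\le\dots\le s_{2i+1}$. Write

$$
\Pi(u)=\prod_{j=1}^n(u+s_j)=\Pi_{\rm o}\Pi_{\rm e}\Pi_*,
$$

where the three factors collect the odd $j\le r$, the even $j\le r$, and the $j>r$. By interlacing,

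$$
\frac{\Pi_{\rm e}}{\Pi_{\rm o}}=\sum_{j\le r\text{ odd}}\frac{\theta_j}{u+s_j},\qquad\theta_j\ge0,\quad\sum\theta_j=1.
$$

For repeated shifts this follows by taking a limit.

Put $\Pi_j=\Pi/(u+s_j)$. By hypothesis, for $j\le r$ there are polynomials $P_j$ of degree at most $n-1$ with

$$
|\Pi_ju^\alpha-P_j|\le\varepsilon\,\Pi_j\quad\text{on }[0,1].
$$

Multiply by $\theta_j\Pi_*$ and sum over odd $j$. Since $\sum\theta_j\Pi_j=\Pi_{\rm e}^2\Pi_*$, we obtain

$$
|u^\alpha-P/Q^2|\le\varepsilon,\qquad Q=\Pi_{\rm e}\Pi_*,\quad P=\Pi_*\sum\theta_jP_j. \tag{7}
$$

Here $\deg Q=n-i-1$ and $\deg P\le2(n-i-1)$, so Proposition 3 applies. ∎

**Theorem 2.** *For every $n\ge1$, $E_{n,1}=E_{\lfloor n/2\rfloor}$. Consequently*

$$
E_{n,1}\sim4^{1+\alpha}\sin(\alpha\pi)\,e^{-\pi\sqrt{2\alpha n}}.
$$

*Proof.* The lower bound is Proposition 4 with $r=n$. It is attained by any list that contains each shift of $r_{\lfloor n/2\rfloor}$ twice. ∎

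For example, let $\alpha=1/2$. Ten optimal inversions give $E_{10}\approx4.9\cdot10^{-6}$. Yet every list of eleven shifts contains ten whose error is at least $E_5\approx2.7\cdot10^{-4}$. These values are taken from [6, Table 1].

### 3.2. The single-exponential transform

**Theorem 3.** *Let $S=(e^{2jh})_{-M\le j\le N}$, with $0<h\le1$, $M,N\ge1$ and $n=M+N+1$. Then*

$$
c\,(n+1/h)^{-2\alpha}e^{-\pi^2/(2h)}\le e_1(S)\le C\big(e^{-\pi^2/(2h)}+e^{-2\alpha Mh}+e^{-2(1-\alpha)Nh}\big).
$$

*Proof.* For the upper bound, use the trapezoidal rule of step $2h$ on the parity class that avoids the lost index. For $\lambda\ge1$, the Fourier transform of the integrand $e^{2\alpha\xi}/(1+\lambda e^{2\xi})$ has modulus

$$
\frac{\pi\lambda^{-\alpha}}{2|\sin\pi(\alpha-i\omega/2)|}\le\frac{\pi}{2\sinh(\pi|\omega|/2)}.
$$

Poisson summation gives the first term. The two geometric tails give the others.

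For the lower bound we may assume that $n$ is odd, by extending the rule by one shift. Let $S'$ consist of the shifts in even position. Then (7) holds with $\varepsilon=e_1(S)$ and $Q=\prod_{s\in S'}(u+s)$. Split each double pole into two nearby simple poles, apply Proposition 2 to their Blaschke product, and let the poles merge. This gives

$$
\Lambda_x(B_{S'}^2)\le2e_1(S).
$$

Take $x=1+\ln(n+1/h)$ and $\overline G(v)=\int_{x-1/2}^{x+1/2}G(t-v)\,dt$. The function $\overline G$ is unimodal, has integral $\pi^2/2$, and is at most $Ce^{-|x-v|}$. The nodes of $S'$ are $v=\frac12\ln(1+e^{2\xi})$, with $\xi$ on a grid of step $2h$.

Nodes with $\xi\le0$ contribute at most $Cne^{-x}\le C$ to $\sum_{S'}\overline G(v_j)$. For $\xi>0$ we have $d\xi/dv\le1+2e^{-2v}$. Hence

$$
\sum_{S'}\overline G(v_j)\le\frac1{2h}\int_0^\infty\overline G(v)(1+2e^{-2v})\,dv+C\le\frac{\pi^2}{4h}+C.
$$

The result follows from (6). ∎

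The parameters of [1] are $M=\lceil\pi^2/(2\alpha h^2)\rceil$ and $N=\lceil\pi^2/(2(1-\alpha)h^2)\rceil$. For them Theorem 3 gives

$$
\ln e_1(S)=-\tfrac{\pi}{2}\sqrt{2\alpha(1-\alpha)n}+O(\ln n),
$$

which is half the exponent in (3).

## 4. The loss of several inversions

**Theorem 4.** *There is $C>1$ such that, for all $n$ and all $1\le k\le\sqrt n$,*

$$
C^{-k}\Big(\frac{\sqrt n}{k}\Big)^{k-1}\le E_{n,k}\,e^{\pi\sqrt{2\alpha n}}\le C^{k}\Big(\frac{\sqrt n}{k}\Big)^{k-1}.
$$

The case $k=1$ follows from Theorem 2. Bounded values of $n$ are covered by $E_n\le E_{n,k}\le1/2$. In Sections 4.1–4.4 we therefore take $k\ge2$ and $n$ large.

### 4.1. The choice of the nodes

We use the square-root spacing that goes back to Ganelius [5]; see also [14]. For fixed $\gamma>0$ and an integer $\nu\ge1$, put

$$
V=\gamma\sqrt\nu,\qquad v_t=V-\gamma\sqrt t,\qquad\delta=\frac{\gamma}{2\sqrt\nu},\qquad\widetilde G(t)=G(\max(|t|,\delta)).
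$$

The nodes $v_0,\dots,v_{\nu-1}$ are positive and at least $\delta$ apart. We need an estimate of Ganelius' type for the truncated kernel $\widetilde G$.

**Proposition 5.** *There is $C_0=C_0(\gamma)$ such that, for $0\le v\le V$,*

$$
\sum_{j=0}^{\nu-1}\widetilde G(v-v_j)\ge\frac{\pi^2}{\gamma^2}(V-v)-C_0-C_0\sqrt\nu\,e^{-v}.
$$

*Proof.* Constants in this proof depend on $\gamma$. Write $v=v_{t_0}$ and $g(t)=G(v-v_t)$. We may assume $t_0\ge4$, since otherwise $V-v\le2\gamma$. As $G$ is even,

$$
\int_0^\infty g(t)\,dt=\frac2{\gamma^2}\int_{-\infty}^V(V-y)G(v-y)\,dy\ge\frac{\pi^2}{\gamma^2}(V-v).
$$

We compare this integral with the unit-step trapezoidal sum of the values $\widetilde G(v-v_j)$, $j\ge0$. Let $j_0=\lceil t_0/4\rceil$, $j_1=\lfloor t_0\rfloor-1$ and $j_2=\lceil t_0\rceil+2$. For $j\le j_1$ and for $j\ge j_2$ these values equal $g(j)$.

- On $[0,j_0]$, $g$ is monotone and bounded by $C$. The sum and the integral differ by at most $C$.
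- On $[j_0,j_1]$ and on $[j_2,\infty)$, $g$ is convex, as follows from $|g'(t)|=\gamma/(2\sqrt t\,\sinh(\gamma|\sqrt t-\sqrt{t_0}|))$. The sum is at least the integral.
- On $[j_1,j_2]$, $g(t)=\frac12\ln t_0-\ln|t-t_0|+O(1)$, while $\widetilde G(v-v_j)\ge\frac12\ln t_0-C$. The sum is at least the integral minus $C$.

It remains to remove the terms with $j\ge\nu$. Their total is at most

$$
\widetilde G(v)+\frac2{\gamma^2}\int_0^\infty(V+y)G(v+y)\,dy\le C\sqrt\nu\,e^{-v}. \qquad ∎
$$

Set $\nu'=\lceil(2C_0+3)\sqrt n\rceil$ and $\nu=n-\nu'$. Let $S_n(\gamma)$ consist of $v_0,\dots,v_{\nu-1}$ and of $\nu'$ extra nodes in $(0,1)$ with spacing $1/(\nu'+1)$, placed so that all nodes are distinct. For large $n$, each extra node $a$ satisfies

$$
\widetilde G(v-a)\ge e^{-v}/2\qquad(v\ge0). \tag{8}
$$

### 4.2. Error estimate

Take $S=S_n(\gamma)$ with $\gamma=\pi/\sqrt{2\alpha}$, so that $2\alpha V=\pi\sqrt{2\alpha n}+O(1)$. Let $T$ be the list left after at most $k$ losses. Let $J$ be a set of exactly $k$ indices $j<\nu$ that includes those of all lost $v_j$. At least $(2C_0+2)\sqrt n$ extra nodes survive. Proposition 5 and (8) therefore give, on $[0,V]$,

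$$
e^{-U_T(v)}\le Ce^{-2\alpha(V-v)}\exp(-\sqrt n\,e^{-v})H(v),\qquad H(v)=\prod_{j\in J}e^{\widetilde G(v-v_j)}. \tag{9}
$$

Put $\rho(v)=\max(k\delta,\min_{j\in J}|v-v_j|)$. If $v_j$ is the $i$th nearest to $v$ among the nodes indexed by $J$, then $|v-v_j|\ge(i-1)\delta/2$. It follows that $\max(|v-v_j|,\delta)\ge i\rho(v)/(3k)$. Using $\coth(t/2)\le1+2/t$, we find

$$
H(v)\le\frac{(6k)^k}{k!}\Big(1+\frac1{\rho(v)}\Big)^k\le C^k\big(1+\rho(v)^{-k}\big).
$$

Since $2\le k\le\sqrt n$, we have $\int_{\mathbb R}\rho^{-k}\le4k(k\delta)^{1-k}$ and $V\le Ck(\sqrt n/k)^{k-1}$. Thus

$$
\sup H\le C^k(\sqrt n/k)^k,\qquad\int_0^VH\le C^k(\sqrt n/k)^{k-1}.
$$

Now apply Proposition 1. On $[0,1]$ use (9), the bound on $\sup H$ and $\sqrt n\,e^{-\sqrt n/e}\le C$. On $[1,V]$ use (9) and $W(v)\le Ce^{-2\alpha v}$. On $[V,\infty)$ use $U_T\ge0$. We obtain

$$
e(T)\le C^k(\sqrt n/k)^{k-1}e^{-2\alpha V},
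$$

which is the upper bound in Theorem 4.

### 4.3. A pointwise bound for the potential

We turn to arbitrary nodes. The difficulty is that Blaschke products change sign, so $\Lambda_x(B_{S\setminus J})$ can be small by cancellation. We combine several deletions to form a test function of constant sign.

**Proposition 6.** *Let $S$ have distinct nodes and satisfy $e_k(S)\le e^{-L}$, with $k\ge2$ and $L\ge8$. Let $x\ge1$ and $1/L\le\ell\le1/8$. If each of the intervals $I_i=[x+(2i-1)\ell,\,x+2i\ell]$, $i=1,2,3$, contains at least $k$ nodes, then*

$$
U_S(x)\ge L-2\alpha x-2\ln L-(k+1)\ln\ell-Ck. \tag{10}
$$

*For $\ell=1/8$, (10) holds without the assumption on the intervals.*

*Proof.* The last assertion follows from the first by adding $k$ nodes to each interval. This raises $U_S(x)$ by at most $3kG(1/8)$.

*The test function.* We work in the variable $z$ centered at $x$. Choose one node $a_i$ from each $I_i$, and delete $k-2$ other nodes of these intervals. All these $k+1$ nodes lie in $(0,3\ell]$, and the $a_i$ are at least $\ell/3$ apart. The remaining list $T$ satisfies $e_2(T)\le e^{-L}$.

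Let $b_1<b_2<\cdots$ be the nodes of $T'=T\setminus\{a_1,a_2,a_3\}$. Define

$$
R(z)=\beta\prod_j(z-b_j)^{(-1)^j},\qquad\omega(z)=\prod_{i=1}^3(z-a_i),\qquad\Phi=(1-z^2)\frac{B_TR}{\omega},
$$

where $\beta>0$ is chosen so that $|R(i\ell)|=1$. Then $\Phi$ has no poles in the closed disc and has constant sign on $(-1,1)$.

By interlacing, the residues of $R$ have the same sign. Therefore

$$
R(z)=\beta_0+\sum_{j\text{ odd}}\beta_j\frac{\ell^2+b_jz}{\ell(z-b_j)},\qquad|\beta_0|\le1,\quad\sum_{j\text{ odd}}|\beta_j|\le1. \tag{11}
$$

The bounds hold because the coefficients are real and each fraction equals $-i$ at $z=i\ell$.

*Reduction to two losses.* Call $1/((z-a)(z-b))$ an *atom* if $a\in\{a_1,a_2,a_3\}$ and $b\in T\setminus\{a\}$. On the unit circle, $|1-z^2|=2|\operatorname{Im}z|\le2|z-b|$. So the product of an atom with $(1-z^2)B_T$ is bounded by $4$ there, and it vanishes on $T\setminus\{a,b\}$. By Proposition 2, $|\Lambda_x|$ is at most $8e^{-L}$ on this product.

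We claim that $R/\omega$ is a combination of atoms with total coefficient modulus at most $C/\ell$. For $1/\omega$ this follows from the identity

$$
\frac1{(z-b)(z-a_2)(z-a_3)}=\frac1{b-a_2}\Big(\frac1{z-b}-\frac1{z-a_2}\Big)\frac1{z-a_3} \tag{12}
$$

with $b=a_1$. For $b=b_j$, relabel the $a_i$ so that $a_3$ is nearest to $b$. Then $|b-a_i|\ge c(\ell+|b|)$ for $i=1,2$, and

$$
\frac{\ell^2+bz}{\ell(z-b)\omega(z)}=\frac{\ell^2+b^2}{\ell(b-a_1)}\cdot\frac1{(z-b)(z-a_2)(z-a_3)}-\frac{\ell^2+ba_1}{\ell(b-a_1)}\cdot\frac1{\omega(z)}.
$$

The two coefficients have moduli at most $C(\ell+|b|)/\ell$ and $C$, respectively. Together with (11) and (12), this proves the claim. Hence $|\Lambda_x(\Phi)|\le Ce^{-L}/\ell$.

Put $\Psi=\ell\Phi/48$. On the unit circle, (11) gives $|(1-z^2)R|\le6/\ell$, and $|\omega|\ge1/8$. By the maximum principle and (5),

$$
|\Psi|\le1\ \text{ in the disc},\qquad\int_{-1/3}^{1/3}|\Psi|\,dz\le Ce^{-L+2\alpha x}. \tag{13}
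$$

*Evaluation at $i/L$.* In the upper half-disc of radius $1/3$, the harmonic measure of the diameter seen from $i/L$ is

$$
\theta=1-\tfrac4\pi\arctan(3/L)\ge1-4/L.
$$

Its density is at most $L/\pi$, by comparison with the half-plane. Subharmonicity of $\ln|\Psi|$, Jensen's inequality and (13) give $|\Psi(i/L)|\le X^\theta$, where $X=CLe^{-L+2\alpha x}\ge e^{-L}$. Thus

$$
|\Psi(i/L)|\le e^4X. \tag{14}
$$

In the other direction, $\ln|R(i/L)/R(i\ell)|$ is an alternating sum of the numbers

$$
\tfrac12\ln\frac{\ell^2+b_j^2}{L^{-2}+b_j^2}\in[0,\ln(\ell L)].
$$

These form a unimodal sequence, so the sum has modulus at most $\ln(\ell L)$. Hence $|R(i/L)|\ge1/(\ell L)$. Each factor of $B_{T'}$ has at least the same modulus at $i/L$ as at $0$. Consequently

$$
|\Psi(i/L)|\ge\frac cL|B_{T'}(0)|\ge\frac cL(3\ell)^{-k-1}e^{-U_S(x)}.
$$

Comparison with (14) proves (10). ∎

### 4.4. The lower bound

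Let $S$ have $n$ distinct nodes, and write $e_k(S)=e^{-L}$ and $U=U_S$. We must prove

$$
L+(k-1)\ln(\sqrt n/k)\le\pi\sqrt{2\alpha n}+Ck. \tag{15}
$$

Since $k\ln(\sqrt n/k)\le\sqrt{\alpha n}+Ck$, we may assume $L>\max(k,\sqrt{\alpha n})$. In this subsection put

$$
A=L+(k-1)\ln(L/k),\qquad V=\frac A{2\alpha},\qquad\varphi(y)=A-2\alpha y,\qquad Y=\varphi-U.
$$

Then $L\le A\le2L$. It suffices to show that

$$
\int_0^VY\le CkV. \tag{16}
$$

Indeed, integrating the potential as in Newman's argument [10], we then have

$$
\frac{\pi^2}2n\ge\int_0^VU\ge\frac{A^2}{4\alpha}-CkV.
$$

This gives $A\le\pi\sqrt{2\alpha n}+Ck$, and (15) follows because $L>\sqrt{\alpha n}$.

To prove (16), let $a=V^{-1}\int_0^V\max(Y,0)$. We may assume $\int_0^VY>0$, so that $\int_0^V|Y|\le2aV$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|Y|\mathbf 1_{[0,V]}$. The weak type inequality $|\{\mathcal M>t\}|\le CaV/t$ implies

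$$
\int_0^V\sqrt{\mathcal M}\le CV\sqrt a. \tag{17}
$$

We use $\mathcal M$ to find a scale $\ell$ at which Proposition 6 applies.

*Counting nodes.* Let $x_0\le x\le V-\sqrt V$, where $x_0\ge1$ is a large constant, and let $\ell\le1/8$. Take a smooth function $\chi$ supported in one of the $I_i$, with $0\le\chi\le1$, $\int\chi=\ell/2$ and $|\chi''|\le C/\ell^2$.

The Fourier transform of $G$ is $\widehat G(\xi)=(\pi/\xi)\tanh(\pi\xi/2)$, and

$$
\frac1{\widehat G(\xi)}=\frac2{\pi^2}\Big(1+\int_0^\infty\frac{1-\cos\xi t}{\sinh^2t}\,dt\Big).
$$

Hence $\chi=G*\psi$, where

$$
\psi(y)=\frac2{\pi^2}\chi(y)+\frac1{\pi^2}\int_0^\infty\frac{2\chi(y)-\chi(y+t)-\chi(y-t)}{\sinh^2t}\,dt.
$$

This formula gives $|\psi|\le C/\ell$ everywhere, and $|\psi(y)|\le C\ell/\sinh^2(y-x)$ for $|y-x|\ge12\ell$. So $|\psi(y)|\le C\kappa(y-x)$, with $\kappa(t)=\ell/(\ell^2+\sinh^2t)$. Since $\varphi$ is affine, $G*\varphi=\pi^2\varphi/2$. Therefore

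$$
\sum_j\chi(v_j)=\int_{\mathbb R}\psi U=\frac2{\pi^2}\int_{\mathbb R}\chi\varphi-\int_{\mathbb R}\psi Y. \tag{18}
$$

We estimate $\int\kappa(y-x)|Y(y)|\,dy$ in three parts.

- The part over $[0,V]$ is at most $C\mathcal M(x)$, because $\kappa$ is even, decreases on $(0,\infty)$ and has integral at most $\pi$.
- The part over $(V,\infty)$ is at most $C\ell ne^{-2\sqrt V}\le C\ell$, because $\int U=\pi^2n/2$ and $V\ge c\sqrt n$.
- For $y>0$ we have $U(-y)\le U(y)$, since the nodes are positive. Thus $|Y(-y)|\le2A+|Y(y)|$. The part over $(-\infty,0)$ is therefore at most $C\ell Ae^{-2x}$ plus the two preceding parts.

In our range of $x$ we have $Ae^{-2x}\le(1+x)e^{-2x}\varphi(x)$ and $\varphi(x)\ge2\alpha\sqrt V$. Moreover $\int\chi\varphi\ge\ell(\varphi(x)-2)/2$. For $x_0$ and $n$ large, (18) shows that each $I_i$ contains at least

$$
c_1\ell\varphi(x)-C_1\mathcal M(x)
$$

nodes, with constants $0<c_1\le1$ and $C_1>0$.

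*Averaging.* Choose

$$
\ell=\min\Big(\frac18,\ \frac{k+C_1\mathcal M(x)}{c_1\varphi(x)}\Big).
$$

Then $\ell\ge1/L$, and Proposition 6 applies whichever term attains the minimum. It yields

$$
Y(x)\le(k+1)\ln\frac{\ell L}k+Ck\le Ck\Big(1+\ln\frac V{V-x}+\sqrt{\frac{\mathcal M(x)}k}\Big),
$$

where we used $L/\varphi(x)\le V/(V-x)$ and $\ln(1+t)\le\sqrt t$.

On the omitted intervals $[0,x_0]$ and $[V-\sqrt V,V]$ we use $Y\le\varphi$, which contributes at most $CV$ to the integral. By (17), we obtain $a\le Ck+C\sqrt{ka}$, and hence $a\le Ck$. This proves (16) and completes the proof of Theorem 4. ∎

### 4.5. More than $\sqrt n$ losses

**Theorem 5.** *If $k/\sqrt n\to\infty$ and $k/n\to0$, then*

$$
\ln\frac1{E_{n,k}}\sim4\alpha\,\frac nk\ln\frac{k^2}n .
$$

*For any sequence $k=k(n)\le n$, we have $E_{n,k}=O(e^{-b\sqrt n})$ for some $b>0$ if and only if $k=O(\sqrt n)$. In this last statement the constants may depend on the sequence.*

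*Proof.* Put $D=\ln(k^2/n)$ and fix $\theta\in(0,1)$.

For the lower bound on the error, let $X=2(1+\theta)Dn/k$ and choose $x$ uniformly in $[1,X+1]$. Let $J$ index the nodes within distance $D$ of $x$, and let $Z=\sum_{j\notin J}e^{-|x-v_j|}$. Then

$$
\mathbb E|J|\le\frac{k}{1+\theta},\qquad\mathbb EZ\le\frac{2ne^{-D}}X\le\frac n{kD}.
$$

For large $D$, Markov's inequality gives an $x$ with $|J|\le k$ and $Z\le n/k$. On $[x-\frac12,x+\frac12]$ we then have $U_{S\setminus J}\le CZ$. Proposition 2 and (6) give

$$
e_k(S)\ge c\exp\big(-4\alpha(1+\theta)Dn/k-Cn/k\big).
$$

For the upper bound, take an integer $k'\ge1$ and a number $D'\ge1$, and set $I=\lfloor n/(k+k')\rfloor$. Place $k+k'$ distinct nodes in each interval $((2i-1)D',(2i-1)D'+1)$, $1\le i\le I$. After any $k$ losses the potential is at least $2k'e^{-D'-1}$ on $[0,2ID']$. By Proposition 1,

$$
E_{n,k}\le C\exp(-2k'e^{-D'-1})+C\exp(-4\alpha ID'). \tag{19}
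$$

Choose $k'=\lceil\theta k\rceil$ and $D'=(1-\theta)D$. Then $k'e^{-D'}\ge\theta(n/k)e^{\theta D}$, so the second term dominates. Letting $\theta\to0$ in the two bounds proves the asymptotic formula.

For the last assertion, note that $E_{n,k}$ is nondecreasing in $k$. Sufficiency follows from (19) with $k=k'=\lceil K\sqrt n\rceil$, $K$ constant, and $D'=1$. If $k/\sqrt n\to\infty$ along a subsequence, apply the asymptotic formula to $\min(k,\lfloor n^{3/4}\rfloor)$. It gives $\ln(1/E_{n,k})=o(\sqrt n)$ along that subsequence. ∎

## 5. Random losses

Fix $p\in(0,1)$ and put $q=1-p$. Let $S_p$ be obtained from $S$ by deleting each entry independently with probability $p$. Constants may now also depend on $p$.

**Theorem 6.** *For every list $S$ of $n$ positive shifts and every $t\ge1$,*

$$
\mathbb P\Big(e(S_p)<\exp\big(-\pi\sqrt{2\alpha qn}-Ct\big)\Big)\le e^{-2t^2}.
$$

*Conversely, for large $n$, the list $S=S_n(\gamma)$ with $\gamma=\pi\sqrt{q/(2\alpha)}$ satisfies*

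$$
e(S_p)\le\exp\big(-\pi\sqrt{2\alpha qn}+Cn^{1/4}\sqrt{\ln n}\big)
$$

*with probability at least $1-1/n$.*

*Proof.* Let $m=\lceil(qn+(2+q/p)t\sqrt n)/2\rceil$. By Theorem 1, $E_m\ge\exp(-\pi\sqrt{2\alpha qn}-Ct)$. Let $\mathcal A$ be the family of index sets $T$ whose sublists satisfy $e(T)<E_m$. It is closed under adding elements, and we may assume it is nonempty.

For $T\in\mathcal A$, let $r(T)$ count the $j\in T$ with $T\setminus\{j\}\in\mathcal A$. We have $|T|>m$, and Proposition 4 gives $r(T)\le2(|T|-m)$. As in the Margulis–Russo formula, we count in two ways the pairs of members of $\mathcal A$ that differ by one element:

$$
\sum_{T\in\mathcal A}r(T)\,\mathbb P(T)=\frac qp\sum_{T\in\mathcal A}(n-|T|)\,\mathbb P(T).
$$

Write $\mathbb E(|T|\mid\mathcal A)=qn+D$. It follows that

$$
\frac qp(pn-D)\le2(qn+D-m),
$$

and hence $D\ge t\sqrt n$. By Jensen's inequality and Hoeffding's lemma, for $\beta>0$,

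$$
\mathbb P(\mathcal A)e^{\beta D}\le\mathbb E\,e^{\beta(|T|-qn)}\le e^{\beta^2n/8}.
$$

The choice $\beta=4D/n$ proves the first assertion.

For the second, let $\widetilde U(v)$ be the sum of $\widetilde G(v-a)$ over the surviving nodes $a$, with $V$ and $\delta$ as in Section 4.1. Proposition 5 and (8) give

$$
\mathbb E\,\widetilde U(v)\ge2\alpha(V-v)-C\quad\text{on }[0,V],\qquad2\alpha V=\pi\sqrt{2\alpha qn}+O(1).
$$

Each of the two groups of nodes has spacing at least $c/\sqrt n$, and $G\in L^2(\mathbb R)$. Thus $\sum_{a\in S}\widetilde G(v-a)^2\le C\sqrt n$. Also, $\widetilde U$ has Lipschitz constant at most $n/\delta$.

Apply Hoeffding's inequality at the $O(n^2)$ points of a grid of step $\delta/n$ in $[0,V]$. With probability at least $1-1/n$,

$$
U_{S_p}(v)\ge\widetilde U(v)\ge2\alpha(V-v)-Cn^{1/4}\sqrt{\ln n}\qquad(0\le v\le V).
$$

Proposition 1 completes the proof. ∎

As $p\to0$, the constant $\pi\sqrt{2\alpha q}$ tends to $\pi\sqrt{2\alpha}$, whereas Stahl's constant for $p=0$ is $2\pi\sqrt\alpha$. Any fixed positive probability of loss therefore asymptotically multiplies the required number of inversions by $2/(1-p)$.

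## 6. Conclusions

We have determined the attainable accuracy of rules of the form (2), with positive shifts fixed in advance, when inversions can be lost. If $k$ losses must be tolerated, with $1\le k=o(\sqrt n)$, the factor $1-\alpha$ can be removed from the rate (3), and the constant in the exponent cannot be improved further. The first loss costs exactly half of the inversions, up to rounding. For fixed $k$, each further loss costs only a factor of order $\sqrt n$ in the error.

The lower bounds apply to the trapezoidal rule for (1) with every real transform, including the double-exponential one with any scaling parameter. All results assume exact arithmetic, and we have not estimated the size of the recomputed weights. Complex shifts and shifts chosen after a loss is detected are not covered.
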